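\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\bt}{\bar{\theta}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{A Short Convergence Proof for\\ Gradient-Based Adaptive Stochastic Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
We give a short, self-contained proof of the theorem of Zhou and Hu that gradient-based adaptive stochastic search converges with probability one to a limit set of a projected ordinary differential equation. There are two steps. First, because the sample size grows, the whole error in the search direction tends to zero, so no averaging of noise is needed. Second, a single inequality for squared distances identifies the limiting equation without tracking the projection terms. No theorem of stochastic approximation is used. The proof allows any compact convex constraint set and needs no relation between step sizes and sample sizes. Two examples show how two imprecise points in the original statement have to be read.

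\section{Introduction}

We study an algorithm for maximizing a function that can be evaluated but need not be differentiable or concave. Model-based methods approach such a problem by sampling from a distribution on the solution space and moving that distribution toward the better samples. Examples are model reference adaptive search \cite{HFM}, the modified cross-entropy method \cite{HHC}, and the gradient-based adaptive stochastic search (GASS) of Zhou and Hu \cite{ZH}. The main result on GASS, Theorem~1 of \cite{ZH}, says that the parameter of the distribution converges with probability one (w.p.1) to a limit set of a projected ordinary differential equation (ODE).

The proof in \cite{ZH} splits each update into a mean field, a bias, a noise and a projection term. It bounds sums of the noise with a matrix concentration inequality and a moment bound for self-normalized importance sampling. It then invokes a general theorem on constrained stochastic approximation \cite{K}, whose textbook form is \cite[Theorem~5.2.1]{KY}. That theorem requires equicontinuity of the accumulated projection terms and an identification of their limit. Borowski and Miasojedow \cite{BM} report a gap in the equicontinuity step and give a complete proof for hyper-rectangles, working coordinate by coordinate and then using upper semicontinuity of normal cones. Their argument, together with the estimates of \cite{ZH}, is the closest earlier work. Other treatments of constrained recursions use the Skorokhod problem \cite{DN}, maximal monotone operators \cite{BH}, or differential inclusions \cite{DDKL,MMM}. In particular, \cite{MMM} covers convex constraint sets when the noise is bounded.

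This paper shows that GASS needs much less. The search direction is a continuous function of a few bounded sample means, so its error tends to zero by the scalar Hoeffding inequality. The interpolated iterates are then Lipschitz, which settles equicontinuity. The projection is removed by a single observation: it does not increase the distance to any feasible point. This leaves no noise sums and no projection terms to estimate.

The tools are classical, and our contribution is the short route through them. Taking limits of shifted interpolations is the method of Kushner and Clark \cite{KC}. The description of limit points by chains is due to Bena\"{\i}m \cite{B}; see also \cite{BHS}. Characterizing solutions by an inequality for squared distances is the idea behind B\'enilan's integral solutions \cite{Be,PS}. Exponential bounds and the Borel--Cantelli lemma were applied to sample quantiles in \cite{HFM,ZH}, and the Glivenko--Cantelli theorem was applied to sample-dependent weights in \cite{OAAH}.

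Sections~\ref{sec:problem} and~\ref{sec:gass} recall the problem and the algorithm. Section~\ref{sec:conv} states the results, Section~\ref{sec:ex} gives two examples concerning their formulation, and Section~\ref{sec:end} concludes. The lemmas and the theorem are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Let $\mathcal{X}\subset\mathbb{R}^n$ be compact with positive volume, and let $H:\mathcal{X}\to\mathbb{R}$ be a bounded measurable function that attains its maximum $H^*$ at a point $x^*$. Candidate maximizers are drawn from an exponential family on $\mathcal{X}$,
\[
f(x;\theta)=\frac{\exp(\theta^\top T(x))}{\int_{\mathcal{X}}\exp(\theta^\top T(x'))\,dx'},\qquad \theta\in K,
\]
where $K\subset\mathbb{R}^d$ is nonempty, compact and convex. In \cite{ZH}, $K$ is a hyper-rectangle, denoted $\tilde\Theta$. We write $E_\theta$, $\Var_\theta$ and $\Cov_\theta$ for moments under $f(\cdot;\theta)$, and $|\cdot|$ for the Euclidean norm.

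Candidates are weighted by a shape function $S_\theta(y)$, which is positive, nondecreasing in $y\in[\inf H,H^*]$, and continuous in $\theta$ for each $y$. Since $K$ is compact,
\begin{equation}\label{bounds}
0<s_-:=\min_{\theta'\in K}S_{\theta'}(\inf H)\ \le\ S_\theta(H(x))\ \le\ \max_{\theta'\in K}S_{\theta'}(H^*)=:s_+<\infty .
\end{equation}

\section{Gradient-Based Adaptive Stochastic Search}\label{sec:gass}

Fix $\epsilon>0$. The ideal search direction at $\theta$ is
\begin{equation}\label{D}
D(\theta)=V(\theta)^{-1}\left(\frac{E_\theta[S_\theta(H)T]}{E_\theta[S_\theta(H)]}-E_\theta[T]\right),
\qquad V(\theta)=\Var_\theta[T]+\epsilon I .
\end{equation}
Starting from $\theta_1\in K$, GASS repeats the following steps for $k=1,2,\ldots$
\begin{enumerate}
\item \emph{Sampling.} Given the past, draw $N_k\ge2$ independent points $x_k^i$ from $f(\cdot;\theta_k)$. Write $\hE_k[g]=N_k^{-1}\sum_i g(x_k^i)$.
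\item \emph{Estimation.} Form an estimate $\hS_k$ of $S_{\theta_k}$, which may depend on the sample and has $\hE_k[\hS_k(H)]\ne0$. Put
\begin{align*}
\hV_k&=\frac{N_k}{N_k-1}\left(\hE_k[TT^\top]-\hE_k[T]\,\hE_k[T]^\top\right)+\epsilon I,\\
G_k&=\hV_k^{-1}\left(\frac{\hE_k[\hS_k(H)T]}{\hE_k[\hS_k(H)]}-E_{\theta_k}[T]\right).
\end{align*}
\item \emph{Updating.} With $\Pi$ the Euclidean projection onto $K$, set
\begin{equation}\label{rec}
\theta_{k+1}=\Pi(\theta_k+\alpha_kG_k).
\end{equation}
\end{enumerate}

\section{Convergence Analysis}\label{sec:conv}

Let $C(\theta)=\{c:\langle c,v-\theta\rangle\le0\text{ for all }v\in K\}$ be the cone of outer normals at $\theta\in K$. A vector is \emph{tangent} at $\theta$ if its inner product with every element of $C(\theta)$ is nonpositive. The projected ODE is
\begin{equation}\label{ode}
\dot u=D(u)+z,\qquad z\in-C(u),
\end{equation}
where $z$ is the shortest vector that makes $D(u)+z$ tangent at $u$. A solution is a locally absolutely continuous curve in $K$ that satisfies (\ref{ode}) at almost every time. When the forward solution from $p$ is unique, we denote it by $\varphi_t(p)$.

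\begin{Definition}\label{def}
A limit set of (\ref{ode}) is a set of the form
$\omega(A)=\bigcap_{t\ge0}\overline{\bigcup_{s\ge t}\varphi_s(A)}$ with $\emptyset\ne A\subseteq K$.
A limit set $\Lambda$ is internally chain transitive if, for all $p,q\in\Lambda$ and $\delta,R>0$, there is a finite sequence of solution arcs in $\Lambda$, each of duration at least $R$, such that the first starts within $\delta$ of $p$, each later one starts within $\delta$ of the end of its predecessor, and the last ends within $\delta$ of $q$.
\end{Definition}

The term ``limit set'' is not defined in \cite{ZH}. It cannot be restricted to the limit set of a single trajectory, because the theorem would then be false (Section~\ref{ex:cycle}).

\begin{Assumption}\label{ass}\ \\
(i) $\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.\\
(ii) $N_k/\log k\to\infty$.\\
(iii) $T$ is bounded on $\mathcal{X}$.\\
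(iv) The estimates $\hS_k$ are consistent in at least one of the following senses:
\begin{enumerate}
\item[(a)] each $\hS_k$ is nonnegative and nondecreasing on $H(\mathcal{X})$, and for every fixed $x\in\mathcal{X}$ we have $\hS_k(H(x))-S_{\theta_k}(H(x))\to0$ w.p.1;
\item[(b)] $\hE_k\big[|\hS_k(H)-S_{\theta_k}(H)|\big]\to0$ w.p.1.
\end{enumerate}
\end{Assumption}

Conditions (i)--(iii) are implied by those of \cite{ZH}, where $\alpha_k$ is also monotone, $N_k=N_0k^\zeta$ with $\zeta>0$, and $\alpha_k/\sqrt{N_k}=O(k^{-\beta})$ with $\beta>1$. As for (iv), Zhou and Hu assume the pointwise limit in (a) and use it in the form (b). For completely arbitrary estimates that passage is invalid, and the theorem itself fails (Section~\ref{ex:weights}). Our first lemma justifies it whenever the estimate of the shape function is again nonnegative and nondecreasing. This includes both choices in \cite{ZH}, namely exact evaluation and substitution of a sample quantile. A reader who takes (b) as the hypothesis can skip this lemma.

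\begin{Lemma}\label{lem:weights}
Under Assumption~\ref{ass}(ii)--(iii), condition (iv)(a) implies condition (iv)(b).
\end{Lemma}

The next lemma reduces the problem to a deterministic one.

\begin{Lemma}\label{lem:error}
Under Assumption~\ref{ass}(ii)--(iv), $G_k-D(\theta_k)\to0$ w.p.1.
\end{Lemma}

Let $L$ be the set of accumulation points of $\{\theta_k\}$, and let $t_k=\sum_{i<k}\alpha_i$. Define $\bt:\mathbb{R}\to K$ by $\bt(t_k)=\theta_k$, by linear interpolation between these times, and by $\bt(t)=\theta_1$ for $t<0$.

\begin{Lemma}\label{lem:ode}
Let $D$ be continuous, let Assumption~\ref{ass}(i) hold, and let $\{\theta_k\}$ satisfy (\ref{rec}) with $G_k-D(\theta_k)\to0$. Then every sequence $\tau_j\to\infty$ has a subsequence along which $\bt(\tau_j+\cdot)$ converges, uniformly on bounded intervals, to a solution $u:\mathbb{R}\to L$ of (\ref{ode}).
\end{Lemma}

These lemmas give Theorem~1 of \cite{ZH} in the following slightly stronger form.

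\begin{Theorem}\label{thm}
Let Assumption~\ref{ass} hold, let $D$ be continuous, and let (\ref{ode}) have a unique forward solution from each point of $K$. Then w.p.1, $\mathrm{dist}(\theta_k,L)\to0$ and $L$ is a connected, internally chain transitive limit set of (\ref{ode}). If the limit sets of (\ref{ode}), or merely the internally chain transitive ones, consist of isolated equilibria, then w.p.1 $\{\theta_k\}$ converges to a single equilibrium.
\end{Theorem}

The set $L$, and hence the equilibrium, may depend on the sample path. Chain transitivity is what makes the last assertion useful when there are several equilibria, since $\omega(K)$ also contains any orbits that connect them.

\section{Examples}\label{sec:ex}

The examples below justify Assumption~\ref{ass}(iv) and Definition~\ref{def}. They are not used in the proof of Theorem~\ref{thm}. In both we take $\alpha_k=k^{-1/2}$ and $N_k=N_0k^2$, which satisfy the conditions of \cite{ZH}.

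\subsection{Pointwise Consistency}\label{ex:weights}

Let $\mathcal{X}=[0,1]$, $H(x)=T(x)=x$, $K=[-1,1]$ and $S_\theta(y)=e^y$. Then $D$ is smooth and positive, so $\{1\}$ is the only limit set. Let $\hS_k(y)$ equal $e^{-y}$ at the points of the $k$th sample and $e^y$ elsewhere. W.p.1 no point is sampled twice, so the pointwise limit in (iv)(a) holds for every $x$. However, the algorithm sees only the weights $e^{-y}$, and $\Cov_\theta(e^{-X},X)<0$. By the proof of Lemma~\ref{lem:error} applied to these weights, $G_k$ is eventually below a negative constant. Hence $\theta_k\to-1$, and the pointwise limit alone is not sufficient.

\subsection{Limit Sets of Single Trajectories}\label{ex:cycle}

Let $\mathcal{X}=[0,2\pi]$, $H(x)=x$, $T(x)=(\cos x,\cos2x)^\top$ and $K=[-2,2]^2$. The matrix $\Var_\theta[T]$ is invertible, and symmetry about $\pi$ gives $E_\theta[X]=\pi$ and $\Cov_\theta(X,T)=0$. For $w\in\mathbb{R}^2$ put
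\[
S_{\theta,w}(y)=1+y+(1+\pi)\,w^\top V(\theta)\Var_\theta[T]^{-1}\big(T(y)-E_\theta[T]\big),\qquad 0\le y\le2\pi .
\]
For small $w$, uniformly in $\theta\in K$, this function is strictly increasing and at least $1/2$. Substituting it into (\ref{D}) gives exactly the direction $w$.

Identify $\mathbb{R}^2$ with $\mathbb{C}$. Let $g(\theta)=\big(1-|\theta|^2+\mathrm{i}(\mathrm{Im}\,\theta)^2\big)\theta$ and $\eta_k=k^{-1/4}$. For a small $\kappa>0$ choose
\[
S_\theta=S_{\theta,\kappa g(\theta)},\qquad \hS_k=S_{\theta_k,w_k},\qquad w_k=\kappa\big(g(\theta_k)+\mathrm{i}\eta_k\theta_k\big).
\]
Then $\hS_k-S_{\theta_k}\to0$ uniformly, and $D=\kappa g$. This field points into $K$ along the boundary, so in polar coordinates (\ref{ode}) reads $\dot r=\kappa r(1-r^2)$, $\dot\psi=\kappa r^2\sin^2\psi$. Every trajectory therefore converges to one of the three equilibria $0$, $1$ and $-1$.

Start GASS at $\theta_1=1$. As in the proof of Lemma~\ref{lem:error}, $|G_k-w_k|$ is at most a constant times the sum of $1/N_k$ and the errors of finitely many bounded sample means. Since $N_k\eta_k^2=N_0k^{3/2}$, Hoeffding's inequality and a union bound show that, for large $N_0$, with positive probability $|G_k-w_k|\le\kappa\eta_k/8$ for all $k$. On this event, as long as $1/2\le|\theta_k|\le3/2$,
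\[
\theta_{k+1}=\theta_k(1+\kappa\alpha_k\lambda_k),\qquad
|\lambda_k|\le5,\quad \big|\mathrm{Re}\,\lambda_k-(1-|\theta_k|^2)\big|\le\tfrac14,\quad \mathrm{Im}\,\lambda_k\ge\tfrac34\eta_k .
\]
For $\kappa\le1/40$, each step is shorter than $1/4$, and the modulus cannot decrease when $|\theta_k|\le3/4$ or increase when $|\theta_k|\ge5/4$. So the iterates stay in the annulus. Their argument increases in steps that tend to zero, and it diverges because $\sum_k\alpha_k\eta_k=\infty$. Thus $L$ lies in the annulus and meets every ray from the origin, although the limit set of each single trajectory is an isolated equilibrium. Cycling of this kind is familiar in stochastic approximation \cite{B}; the example shows that it occurs within GASS.

\section{Conclusion}\label{sec:end}

The convergence of GASS follows from a law of large numbers within each iteration and the nonexpansiveness of the projection. The argument applies to any compact convex constraint set and to any sample size growing faster than $\log k$. The separate asymptotic normality result of \cite{ZH}, which takes convergence as a hypothesis, is not considered here.

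\appendix
\section{Appendix}

Let $g(\theta,x)$ be measurable with $|g|\le B$. Given the past, the $k$th sample is i.i.d., so Hoeffding's inequality \cite{H} gives
\[
P\left\{\big|\hE_k[g(\theta_k,\cdot)]-E_{\theta_k}[g(\theta_k,\cdot)]\big|\ge\delta\right\}\le2\exp\left(-\frac{N_k\delta^2}{2B^2}\right).
\]
By Assumption~\ref{ass}(ii), the right side is summable for every $\delta>0$. The Borel--Cantelli lemma yields
\begin{equation}\label{lln}
\hE_k[g(\theta_k,\cdot)]-E_{\theta_k}[g(\theta_k,\cdot)]\to0\quad\text{w.p.1.}
\end{equation}
Below we abbreviate $S_k=S_{\theta_k}$ and $V_k=V(\theta_k)$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:weights}}]
Fix $\delta>0$ and put $y_0=-\infty$. There are values $y_1<\dots<y_m=H^*$ in $H(\mathcal{X})$ such that each set $A_j=\{x:y_{j-1}<H(x)<y_j\}$ has probability at most $\delta$ under every $f(\cdot;\theta)$. Indeed, take the values of $H$ at $x^*$ and at sufficiently many independent uniform points of $\mathcal{X}$. No $A_j$ contains any of these points, so all $A_j$ have small volume by the Glivenko--Cantelli theorem, and $f$ is bounded on $\mathcal{X}\times K$ by (iii). Fix one such choice of values.

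By (iv)(a), $\Delta_k:=\max_{1\le j\le m}|\hS_k(y_j)-S_k(y_j)|\to0$ w.p.1. Set $S_k(y_0)=\hS_k(y_0)=0$. Both functions are nondecreasing, so on $\mathcal{X}$
\[
|\hS_k(H)-S_k(H)|\le\Delta_k+\sum_{j=1}^m\big(S_k(y_j)-S_k(y_{j-1})\big)\mathbf{1}_{A_j}.
\]
The increments sum to at most $s_+$. Hence the sample mean of the left side is at most $\Delta_k+s_+\max_j\hE_k[\mathbf{1}_{A_j}]$, whose upper limit is at most $s_+\delta$ w.p.1 by (\ref{lln}). Let $\delta\to0$ along a sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:error}}]
All limits hold w.p.1. Applying (\ref{lln}) to the entries of $T$ and $TT^\top$ gives $\hV_k-V_k\to0$. Both matrices are at least $\epsilon I$, so $\hV_k^{-1}-V_k^{-1}=\hV_k^{-1}(V_k-\hV_k)V_k^{-1}\to0$. Condition (iv)(b) holds, by hypothesis or by Lemma~\ref{lem:weights}. Together with (\ref{lln}) and the boundedness of $T$, it gives
\[
\hE_k[\hS_k(H)T]-E_{\theta_k}[S_k(H)T]\to0,\qquad \hE_k[\hS_k(H)]-E_{\theta_k}[S_k(H)]\to0 .
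\]
All terms in (\ref{D}) are bounded, and the denominator is at least $s_-$ by (\ref{bounds}). Hence $G_k-D(\theta_k)\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ode}}]
Since $D$ is bounded, $M=\sup_k|G_k|$ is finite. Projection onto a closed convex set is nonexpansive, so
\begin{equation}\label{nonexp}
|\theta_{k+1}-v|\le|\theta_k+\alpha_kG_k-v|\qquad\text{for all }v\in K .
\end{equation}
Taking $v=\theta_k$ shows that $\bt$ is $M$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence of $\bt(\tau_j+\cdot)$ converges uniformly on bounded intervals to a Lipschitz curve $u$. Its values lie in $L$, because $|\bt-\theta_k|\le M\alpha_k\to0$ on $[t_k,t_{k+1}]$.

Now fix $v\in K$ and square (\ref{nonexp}). Since $G_k-D(\theta_k)\to0$ and $D$ is uniformly continuous,
\[
|\theta_{k+1}-v|^2-|\theta_k-v|^2\le2\alpha_k\langle G_k,\theta_k-v\rangle+\alpha_k^2M^2
=2\int_{t_k}^{t_{k+1}}\langle D(\bt),\bt-v\rangle\,dt+o(\alpha_k).
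\]
For $a<b$, sum over the intervals $[t_k,t_{k+1}]$ contained in $[\tau_j+a,\tau_j+b]$. Their total length is at most $b-a$, so the errors sum to $o(1)$ as $j\to\infty$. The two uncovered end pieces also have length $o(1)$. In the limit,
\[
|u(b)-v|^2-|u(a)-v|^2\le2\int_a^b\langle D(u),u-v\rangle\,dt .
\]
Let $a$ be a time at which $u$ is differentiable, as it is almost everywhere, and put $z=\dot u(a)-D(u(a))$. Dividing by $b-a$ and letting $b\downarrow a$ gives $\langle-z,v-u(a)\rangle\le0$ for all $v\in K$. That is, $z\in-C(u(a))$.

The minimality of $z$ is automatic. For $c\in C(u(a))$, the function $\langle c,u(\cdot)\rangle$ is maximal at $a$, so $\langle c,\dot u(a)\rangle=0$. Thus $\dot u(a)$ is tangent and orthogonal to $z$. If $D(u(a))+z'=\dot u(a)-z+z'$ is also tangent, then pairing it with $-z$ gives $|z|^2\le\langle z,z'\rangle$, whence $|z|\le|z'|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
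Fix a sample path on which the limit in Lemma~\ref{lem:error} holds. Compactness of $K$ gives $\mathrm{dist}(\theta_k,L)\to0$. Since the steps tend to zero, $L=\bigcap_t\overline{\bt([t,\infty))}$. This is a decreasing intersection of nonempty compact connected sets, so $L$ is nonempty, compact and connected.

Given $p\in L$, choose $\tau_j\to\infty$ with $\bt(\tau_j)\to p$. Lemma~\ref{lem:ode} gives a solution $u:\mathbb{R}\to L$ with $u(0)=p$. By uniqueness, $\varphi_t(p)=u(t)\in L$ and $p=\varphi_t(u(-t))\in\varphi_t(L)$ for all $t\ge0$. Hence $\varphi_t(L)=L$, and $L=\omega(L)$ is a limit set.

Next fix $p,q\in L$ and $\delta,R>0$. For every large $\tau$, the curve $\bt$ stays within $\delta/2$ of some solution in $L$ throughout $[\tau,\tau+2R]$; otherwise a sequence of exceptional times would contradict Lemma~\ref{lem:ode}. Choose large times $\tau$ and $\tau'\ge\tau+R$ at which $\bt$ is within $\delta/2$ of $p$ and of $q$, respectively. Cut $[\tau,\tau']$ into intervals with lengths in $[R,2R]$. The approximating solutions on these intervals form the chain required by Definition~\ref{def}.

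Finally, under the last hypothesis of the theorem, $L$ consists of isolated equilibria. Being connected, it is a single point, and $\{\theta_k\}$ converges to that point.
\end{proof}

\end{document}
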